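# Macro F1 and the direction of errors

Claude

*Autonomous unpublished manuscript*

*a note*

**Abstract.** The two formulas known as ‘macro F1’ can differ by up to 0.5, as shown by matrices whose errors all point one way. We prove that this dependence on the direction of errors is unavoidable. Swapping the gold and predicted label of misclassified examples preserves accuracy and every class-wise score $F_i$. Yet in every confusion matrix with $n$ classes, such swaps can bring the F1 of averages to at least $\frac1n\sum_i\lambda(F_i)-\frac1{9n}$, where $\lambda(F)=\frac{F}{2(1-F)}\ln\frac{2-F}{F}>F$ for $0<F<1$. No larger function $\lambda$ works. We also determine, for every $n$, how far the bound 0.5 can be lowered by knowing how often each pair of classes is confused. The answer tends to $\frac72-\frac{3\sqrt3}{2}\ln(2+\sqrt3)\approx0.0784$.

## 1 Introduction

Opitz and Burst [7] show that ‘averaged F1’ and ‘F1 of averages’ differ by at most 0.5. In one of their two-class examples, the direction of the errors moves the second score over almost this whole range while the first stays fixed.¹ We ask how large this effect must be in an arbitrary confusion matrix.

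**Preliminaries.** Let $n\ge2$ and $m\in\mathbb R_{\ge0}^{n\times n}$, where $m_{ij}$ counts examples with prediction $i$ and gold label $j$.² Write $H(p,r)=2pr/(p+r)$ and put $0/0=0$. Class $i$ has precision $P_i=m_{ii}/\sum_jm_{ij}$, recall $R_i=m_{ii}/\sum_jm_{ji}$ and score $F_i=H(P_i,R_i)$. With bars for means over classes, averaged F1, F1 of averages and their gap are

$$\mathcal F_1=\frac1n\sum_iF_i,\qquad \mathbb F_1=H(\bar P,\bar R),\qquad \Delta=\mathbb F_1-\mathcal F_1 .$$

By [7], $\Delta\ge0$, and its supremum is $\frac12$ for even $n$ and $\frac12-\frac1{2n^2}$ for odd $n$.

**Twins: same confusions, other directions.** The *pattern* $w$ of $m$ consists of the numbers $w_{ij}=m_{ij}+m_{ji}$ for $i\ne j$. Class $i$ is involved in $d_i=\sum_{j\ne i}w_{ij}$ errors. A *twin* of $m$ is a confusion matrix with the same diagonal and the same pattern. Since $F_i=2m_{ii}/(2m_{ii}+d_i)$, twins share all $F_i$, and hence $\mathcal F_1$. We write $\mathbb F_1^+(m)$ for the largest $\mathbb F_1$ among the twins of $m$.

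If a share $x_i$ of the errors of class $i$ are false positives, then

$$P_i=p_{F_i}(x_i),\qquad R_i=p_{F_i}(1-x_i),\qquad p_F(x)=\frac{F}{F+2(1-F)x}.\tag{1}$$

The function $p_F(x)$ is convex and non-increasing in $x$, and non-decreasing in $F$. If $d_i=0$, then $p_{F_i}$ is constant and $x_i$ is arbitrary.

**Ordered twins: all errors point one way.** Given an order of the classes, set $m_{ij}=w_{ij}$ and $m_{ji}=0$ whenever $j$ precedes $i$. We call the result an *ordered twin*.³ Our bounds use the following means of $p_F$, for $k\ge2$:

$$\lambda_k(F)=\frac1k\sum_{r=0}^{k-1}p_F\Big(\frac r{k-1}\Big),\qquad \lambda(F)=\int_0^1p_F(x)\,dx .$$

For $0<F<1$ the integral is the logarithmic expression in the abstract. It exceeds $p_F(\frac12)=F$ by strict convexity. Moreover, $\lambda_k\ge\lambda$ and $\lambda_k\to\lambda$ (Appendix A).

Section 2 states the results and Section 3 evaluates them on small cases.

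> ¹ The F1 of averages appears in [8]. The later survey [6] quotes the bound 0.5, notes that averaged F1 ignores the split into false positives and false negatives, and reads the F1 of averages as a measure of annotator agreement. We know of no earlier lower bound on $\mathbb F_1^+-\mathcal F_1$ for general matrices, other than 0.
>
> ² Real entries follow [6]. Ordered twins of integer matrices are integer matrices. Our examples with rational parameters become integer after scaling, which changes no score.
>
> ³ These are the acyclic orientations of the weighted graph $w$. They give the vertices of its in-degree polytope, a standard fact recalled in [4], where separable objectives are studied. For complete graphs, it is classical that the transitive tournament maximises convex sums of degrees, see [1]. Our objective is not separable, since $\bar P$ and $\bar R$ must be large together. We borrow random orders from the proof of the Caro–Wei bound [2], and mirrored random positions from antithetic sampling [5].

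## 2 Mathematical analysis

**Theorem 1.** For every confusion matrix $m$:

1. The smallest $\mathbb F_1$ among the twins of $m$ is $\mathcal F_1$. The largest is attained by an ordered twin.

2. We have
$$\mathbb F_1^+(m)\ge\frac1n\sum_i\lambda(F_i)-\frac1{9n}.$$
Conversely, some matrix $m'$ with the same scores $F_1,\dots,F_n$ has
$$\mathbb F_1^+(m')\le\frac1n\sum_i\lambda(F_i)+\frac2{\sqrt n}.$$

3. If all $F_i\ge F>0$, then $\mathbb F_1^+(m)\ge\lambda_n(F)$. Equality holds if $w$ is constant and all $F_i=F$.

4. If each class $i$ is confused with at most $k_i-1$ others, where $2\le k_i\le n$, then
$$\mathbb F_1^+(m)\ge\frac1n\sum_i\lambda_{k_i}(F_i)-5n^{-1/3}.$$
The main term equals $\mathbb F_1^+(m)$ if $m$ is block diagonal, $w_{ij}$ and $F_i$ are constant within each block, and $k_i$ is the size of the block of $i$.

Next we fix only the pattern. Let $\Gamma(w)$ be the supremum of $\Delta$ over all matrices with pattern $w$. This is the best constant that can replace 0.5 once $w$ is known. For $t,\eta\in[0,1]$ define

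$$h(t)=\sup_{0<a<1}\frac{(1-a)a^2t^2}{1-a^2t^2},\qquad t_r=\Big|1-\frac{2r}{n-1}\Big|,\qquad \gamma_n(\eta)=\frac1n\sum_{r=0}^{n-1}h(1-\eta+\eta t_r).$$

**Theorem 2.** For every pattern $w$ with all $d_i>0$:

1. If $w_{ij}\ge\eta\,d_i/(n-1)$ for all $i\ne j$, then $\Gamma(w)\le\gamma_n(\eta)$. For even $n$ this is best possible for every $\eta$.

2. $\Gamma(w)\ge\gamma_n(1)$, with equality if $w$ is constant.

3. $\displaystyle\gamma_n(1)\ge\lim_{k\to\infty}\gamma_k(1)=\frac72-\frac{3\sqrt3}2\ln(2+\sqrt3)=0.0784\ldots$

**Theorem 3.** Assume the Unique Games Conjecture and fix $0<\varepsilon<\frac14$. It is NP-hard to distinguish integer confusion matrices that have a twin with $\Delta\ge\frac12-\varepsilon$ from those whose twins all have $\Delta\le\varepsilon$.

The appendix contains all proofs. They rest on the following property.

**Lemma.** Fix a non-empty set $G$ of classes with scores $F_i>0$. Using (1), regard

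$$H_G=H\Big(\sum_{i\in G}P_i,\ \sum_{i\in G}R_i\Big)$$

as a function of $x\in[0,1]^G$. Then $1/H_G$ is concave. In particular, $H_G$ and $\mathbb F_1$ are convex in $x$.

In words:

- Averaged F1 is the F1 of averages under the least favourable direction of errors. Along $\frac12(m+m^\top)+\frac t2(m-m^\top)$, the score $\mathbb F_1$ is even and convex in $t\in[-1,1]$, so it never falls as the skew $|t|$ grows.
- No pattern removes the effect. If all $F_i=0.5$, some twin has $\mathbb F_1\ge\frac12\ln3>0.549$, whatever the number of classes, their sizes and their confusions.
- Evenly spread confusions are the best case. Theorem 2 leads from the bound 0.5 of [7], at $\eta=0$, to the smallest bound that any pattern involving all classes allows, at $\eta=1$.

The constant $\frac19$ in Theorem 1.2 cannot be replaced by $\frac1{14}$. Let $m_{11}=1$ and $m_{12}=8$, with all other entries zero. Every twin has $\mathbb F_1=\mathcal F_1=\frac1{5n}$, while $\lambda(\frac15)-\frac15>0.074$. This matrix has $P_1\ne R_1$ and $\Delta=0$. So item 2 of the theorem in [7], which excludes this combination, needs an extra hypothesis such as a positive diagonal.

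## 3 Numerical examples

**Same class-wise scores.** Each of the following matrices has 24 examples, accuracy 0.5 and all $F_i=0.5$.

$$\underset{\mathbb F_1=0.5}{\begin{pmatrix}3&1&1&1\\1&3&1&1\\1&1&3&1\\1&1&1&3\end{pmatrix}}\qquad
\underset{\mathbb F_1=62/105\approx0.590}{\begin{pmatrix}3&0&0&0\\2&3&0&0\\2&2&3&0\\2&2&2&3\end{pmatrix}}\qquad
\underset{\mathbb F_1=2/3}{\begin{pmatrix}3&0&0&0\\6&3&0&0\\0&0&3&0\\0&0&6&3\end{pmatrix}}$$

The first two are twins. The third has the block shape used in [7]. By Theorem 1.3, every four-class matrix with these scores has a twin whose $\mathbb F_1$ is at least that of the second. Further guaranteed values are:

| $F$ | $\lambda_2(F)$ | $\lambda_3(F)$ | $\lambda_4(F)$ | $\lambda(F)$ |
|---|---|---|---|---|
| 0.2 | 0.556 | 0.437 | 0.385 | 0.275 |
| 0.5 | 0.667 | 0.611 | 0.590 | 0.549 |
| 0.8 | 0.833 | 0.822 | 0.818 | 0.811 |

**Evenly spread confusions.** The next table gives the supremum of $\Delta$. It includes the sizes 4 and 13 simulated in [7].

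| $n$ | 2 | 3 | 4 | 13 | $\to\infty$ |
|---|---|---|---|---|---|
| any pattern [7] | 0.5 | 0.444 | 0.5 | 0.497 | 0.5 |
| constant pattern | 0.5 | 0.333 | 0.259 | 0.124 | 0.078 |

## 4 Discussion and conclusion

The sensitivity of $\mathbb F_1$ to the direction of errors was known from particular matrices. Theorem 1 extends it to all matrices and identifies $\lambda(F)-F$ as the asymptotically exact amount that a class with score $F$ must contribute. Theorem 2 shows how far assumptions on the pattern can improve the bound 0.5.

Twins generally have different class frequencies, as does the two-class pair in [7]. Our results therefore compare confusion matrices, rather than classifiers on one test set. They apply directly to annotator agreement. There, choosing for each item which of its two labels counts as the reference means choosing a twin, and only $\mathcal F_1$ is independent of this choice.

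We do not know whether the term $\frac1{9n}$ can be dropped when the diagonal is positive. We do not claim that the error terms $2/\sqrt n$ and $5n^{-1/3}$ are optimal.

# Appendices

## A Proof Lemma

By Cauchy–Schwarz,

$$\frac1{\sum_GP_i}=\min\Big\{\sum_G\frac{\theta_i^2}{P_i}\ :\ \sum_G\theta_i=1\Big\}.$$

Each $1/P_i$ is affine in $x_i$, so this minimum is concave in $x$. The same holds for recall. Hence $1/H_G=\frac12\big(1/\sum_GP_i+1/\sum_GR_i\big)$ is positive and concave, and its reciprocal is convex. Finally, $n\mathbb F_1=H_G$ for $G=\{i:F_i>0\}$, and $\mathbb F_1=0$ if this set is empty. ∎

**Notation for the remaining proofs.** Let $s_{ij}=w_{ij}/d_i$, or $s_{ij}=1/(n-1)$ if $d_i=0$. Then $\sum_{j\ne i}s_{ij}=1$, and an ordered twin has

$$x_i=\sum_{j\text{ before }i}s_{ij}.\tag{2}$$

For $F=1-a$ and $y\in[-1,1]$ put

$$\sigma_F(y)=\frac F{1-a^2y^2},\qquad \beta_F(y)=ay\,\sigma_F(y).$$

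Write $y_i=1-2x_i$, $z_i=(1-F_i)y_i$, $\sigma_i=\sigma_{F_i}(y_i)$ and $\beta_i=\beta_{F_i}(y_i)$. By (1), $P_i=\sigma_i+\beta_i$ and $R_i=\sigma_i-\beta_i$. Therefore

$$H_G=\sum_G\sigma_i-\frac{(\sum_G\beta_i)^2}{\sum_G\sigma_i}.\tag{3}$$

For two classes, substituting $\beta_i=\sigma_iz_i$ and $\sigma_i=F_i+\sigma_iz_i^2$ gives

$$H_{\{i,j\}}=F_i+F_j+\frac{(z_i-z_j)^2}{(1-z_i^2)/F_i+(1-z_j^2)/F_j}.\tag{4}$$

Note also that $\lambda(F)=\int_0^1\sigma_F(t)\,dt$ and $h(t)=\sup_{0<F<1}(\sigma_F(t)-F)$.

Every continuous convex $\psi$ on $[0,1]$ satisfies

$$\frac1k\sum_{r=0}^{k-1}\psi\Big(\frac r{k-1}\Big)\ge\int_0^1\psi(u)\,du,\tag{5}$$

and the left side converges to the right as $k\to\infty$. To see the inequality, draw $u$ uniformly and then $r$ from the binomial distribution with parameters $k-1$ and $u$. Then $r$ is uniform on $\{0,\dots,k-1\}$, and Jensen's inequality applies given $u$.

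## B Proof Theorem 1.1

The twin $(m+m^\top)/2$ has $P_i=R_i=F_i$, so its $\mathbb F_1$ equals $\mathcal F_1$. No twin scores less, since $\Delta\ge0$.

As the twin varies, the vector $(d_ix_i)_i$ of false positive counts ranges over a polytope. By the Lemma, $\mathbb F_1$ is largest at a vertex. This vertex is the unique maximiser of some linear function $\sum_ic_id_ix_i$. That function is maximised by counting each $w_{ij}$ as false positives of the class with the larger coefficient. Sorting the classes by increasing $c_i$ gives an ordered twin that does so. ∎

## C Proof Theorem 1.2

**Lower bound.** A random order makes $\bar P$ and $\bar R$ large on average, but possibly not at the same time. We balance them by placing classes of similar score at mirrored positions.

*(i) The random order.* Partition the classes with $F_i>0$ into pairs and singletons. Since $H$ is concave and homogeneous, it is superadditive. Thus $n\mathbb F_1\ge\sum_GH_G$, summed over the parts.

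For each pair $\{i,j\}$ draw $u_i$ uniformly from $[0,1]$ and set $u_j=1-u_i$. Every other class, including those with score 0, gets its own uniform position. All draws are independent. Order the classes by increasing position.

*(ii) The contribution of one part.* Take a pair $\{i,j\}$ and condition on $u_i$. The number $t=|1-2u_i|$ is uniform on $[0,1]$. By symmetry, suppose $u_i<u_j$. A class outside the pair precedes $i$ with probability $u_i$, and precedes $j$ with probability $u_j$. By (2),

$$\mathbb E[y_i\mid u_i]=(1-s_{ij})t+s_{ij}\ge t,\qquad \mathbb E[y_j\mid u_i]=-(1-s_{ji})t-s_{ji}\le-t .$$

By the Lemma and Jensen's inequality, $\mathbb E[H_{\{i,j\}}\mid u_i]$ is at least the value of $H_{\{i,j\}}$ at these means. When $z_i\ge0\ge z_j$, moving either towards 0 does not increase (4). So we may evaluate at $(y_i,y_j)=(t,-t)$, and (3) yields

$$\mathbb E[H_{\{i,j\}}\mid u_i]\ge\sigma_{F_i}(t)+\sigma_{F_j}(t)-\frac{(\beta_{F_i}(t)-\beta_{F_j}(t))^2}{\sigma_{F_i}(t)+\sigma_{F_j}(t)} .$$

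Because $0\le\beta_F(t)\le t\sigma_F(t)$, the last fraction is at most $t\,|\beta_{F_i}(t)-\beta_{F_j}(t)|$. Hence

$$\mathbb EH_{\{i,j\}}\ge\lambda(F_i)+\lambda(F_j)-L(F_i,F_j),\qquad L(F,F')=\int_0^1t\,|\beta_F(t)-\beta_{F'}(t)|\,dt .$$

A singleton has $H_{\{i\}}=F_i\ge\sigma_{F_i}(t)-t\beta_{F_i}(t)$ for every $t\in[0,1]$. Since $\beta_F$ vanishes for $F=0$ and for $F=1$, integration gives

$$H_{\{i\}}\ge\lambda(F_i)-L(0,F_i)=\lambda(F_i)-L(F_i,1).$$

*(iii) The choice of the partition.* List the positive scores as $F_{(1)}\le\dots\le F_{(N)}$, and add dummies $F_{(0)}=0$ and $F_{(N+1)}=1$. Join the indices $r$ and $r+1$ either for all even $r$ or for all odd $r$ in $\{0,\dots,N\}$. After deleting the dummies, each choice is a partition into pairs and singletons. The losses of the two partitions in (ii) add up to $\sum_{r=0}^NL(F_{(r)},F_{(r+1)})$.

Fix $0<t<1$. As a function of $a=1-F$,

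$$\beta_F(t)=\frac{a(1-a)t}{1-a^2t^2}$$

vanishes at 0 and 1, and its derivative has the sign of $1-2a+a^2t^2$. So it rises to a single maximum at $a^*=(1-\sqrt{1-t^2})/t^2$, where it equals $a^*t/2$, and then falls. Its total variation is $a^*t$. Therefore

$$\sum_{r=0}^NL(F_{(r)},F_{(r+1)})\le\int_0^1\big(1-\sqrt{1-t^2}\big)\,dt=1-\frac\pi4<\frac29 .$$

One of the two partitions thus has $\mathbb E[n\mathbb F_1]\ge\sum_i\lambda(F_i)-\frac19$, and some order does at least as well.

**Converse.** If $m$ has no errors, take $m'=m$. Otherwise the number $M$ of classes with $F_i<1$ is at least 2. Let $q=\lfloor\sqrt M\rfloor$. Sort these classes by score and cut the list into $q$ consecutive blocks, as equal in size as possible. As $M\le q^2+2q$, all sizes lie between 2 and $q+2$.

Define $m'$ by $m'_{ij}=1$ for distinct classes of one block, with no other errors. In a block of size $k$ put $m'_{ii}=(k-1)F_i/(1-F_i)$. For the classes with $F_i=1$ put $m'_{ii}=1$. Then $m'$ has the required scores.

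Consider a block of size $k$ with smallest score $F^-$ and largest score $F^+$. In every ordered twin its shares $x_i$ are $0,\frac1{k-1},\dots,1$ in some order. By the monotonicity of $p_F(x)$ in both arguments,

$$\sum_{\text{block}}P_i\le1+(k-1)\lambda(F^+)\le1+\sum_{\text{block}}\lambda(F_i)+(k-2)\big(\lambda(F^+)-\lambda(F^-)\big).$$

We have $k-2\le q$. The differences $\lambda(F^+)-\lambda(F^-)$ sum to at most 1 over the blocks, because $\lambda$ increases from 0 to 1. Hence $n\bar P\le\sum_i\lambda(F_i)+2q$. The same bound holds for $n\bar R$, and so for $n\mathbb F_1$. Theorem 1.1 extends it to all twins. ∎

## D Proof Theorem 1.3

Take a uniformly random order, and let $x_{(r)}$ be the share of the class in position $r\in\{0,\dots,n-1\}$. Given that class, each other class precedes it with probability $r/(n-1)$. By (2),

$$\mathbb E\,x_{(r)}=\frac r{n-1}.\tag{6}$$

Since $p_{F_i}\ge p_F$, we have

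$$\mathbb F_1\ge H\Big(\frac1n\sum_rp_F(x_{(r)}),\ \frac1n\sum_rp_F(1-x_{(r)})\Big).$$

By the Lemma, the right side is convex in $(x_{(0)},\dots,x_{(n-1)})$. At the mean (6), both arguments of $H$ equal $\lambda_n(F)$. Jensen's inequality gives $\mathbb E\,\mathbb F_1\ge\lambda_n(F)$.

If $w$ is constant and all $F_i=F$, every ordered twin has $\bar P=\bar R=\lambda_n(F)$. Equality follows from Theorem 1.1. ∎

## E Proof Theorem 1.4

The statement about block diagonal matrices follows as in the last paragraph of Appendix D. The inequality is trivial for $n<8$, so let $n\ge8$ and $\tau=4n^{1/3}\ge8$.

We build an order from both ends, postponing the classes whose placement would move the scores too much. At each stage, a set $U$ of free classes lies between a fixed front and a fixed back. Let $A$ and $B$ be the expected values of $\sum_iP_i$ and $\sum_iR_i$ when $U$ is shuffled uniformly.

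*(i) The start.* Initially all classes are free and $A=B$. Choose $k_i-1$ other classes that include all those confused with $i$. The number $r$ of them preceding $i$ is uniform on $\{0,\dots,k_i-1\}$. If $d_i>0$, then $\mathbb E[x_i\mid r]=r/(k_i-1)$, and otherwise $p_{F_i}$ is constant. Convexity of $p_{F_i}$ gives $A=B\ge\sum_i\lambda_{k_i}(F_i)$.

*(ii) The effect of a move.* A move fixes some $j\in U$ as the first or as the last class of $U$. Let $f_{ij}$ and $b_{ij}$ be the respective changes in $\mathbb EP_i$. They vanish for $i\notin U$. The first and the last class of a shuffle are each uniform on $U$, so

$$\sum_{j\in U}f_{ij}=\sum_{j\in U}b_{ij}=0.\tag{7}$$

Let $i\ne j$ be free, and generate the shuffle from independent uniform positions. Given $u_i=u$, let $X_u$ be the sum (2) without the term of $j$, and put

$$g(u)=\mathbb E\big[p_{F_i}(X_u)-p_{F_i}(X_u+s_{ij})\big].$$

The sum $X_u$ grows with $u$, and $p_{F_i}$ is convex and non-increasing. So $g$ is non-negative and non-increasing. It follows that

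$$f_{ij}=-\int_0^1(1-u)g(u)\,du\le0,\qquad b_{ij}=\int_0^1u\,g(u)\,du\ge0,\qquad f_{ij}+b_{ij}\le0 .$$

With (7) we get $b_{ii}\le0\le f_{ii}$. Also $f_{ii}-b_{ii}\le1$, as this is a difference of two expected precisions. Thus, for all free $i$ and $j$,

$$\sum_{l\in U}\big(|f_{il}|+|b_{il}|\big)=2(f_{ii}-b_{ii})\le2,\qquad \sum_{l\in U}(f_{lj}+b_{lj})\le1.\tag{8}$$

Statements (7) and (8) also hold for recall, by exchanging front and back.

*(iii) The choice of moves.* Let the *load* $\ell_j$ be $\sum_i(|f_{ij}|+|b_{ij}|)$ plus the same sum for recall. By (8), $\sum_{j\in U}\ell_j\le4|U|$. Call $j$ *heavy* if $\ell_j>\tau$. At most $4|U|/\tau\le|U|/2$ classes are heavy. Choose uniformly among the moves of the other free classes. There are at least $|U|$ such moves.

By (7), the changes in $A$ sum to zero over all moves. By (8), the two moves of a heavy class contribute at most 1 to this sum. So the chosen move changes $A$ by at least $-4/\tau$ in expectation, and likewise $B$.

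For a class $j$ that is not heavy, the squared changes in $A$ and $B$ under its two moves sum to at most $\ell_j^2\le\tau\ell_j$. So for the chosen move, the expected sum of the two squared changes is at most $4\tau$.

*(iv) The end.* After $n$ moves the order is complete, with $A=n\bar P$ and $B=n\bar R$. Let $Z_A$ and $Z_B$ be the sums of the changes in $A$ and $B$, each change centred by its conditional expectation. Martingale increments are orthogonal, so $\mathbb E[Z_A^2+Z_B^2]\le4\tau n$. Some outcome therefore has $|Z_A|,|Z_B|\le2\sqrt{\tau n}$. For this outcome,

$$n\mathbb F_1\ge\min(A,B)\ge\sum_i\lambda_{k_i}(F_i)-\frac{4n}\tau-2\sqrt{\tau n}=\sum_i\lambda_{k_i}(F_i)-5n^{2/3}.\qquad∎$$

## F Proof Theorem 2

**Proof 1.** By Theorem 1.1 it suffices to bound $\Delta$ for ordered twins. By (2), the class in position $r$ has

$$x_i\ge\frac{\eta r}{n-1},\qquad 1-x_i\ge\frac{\eta(n-1-r)}{n-1}.$$

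Hence $|y_i|\le1-\eta+\eta t_r$. By (3), $n\Delta\le\sum_i(\sigma_i-F_i)\le\sum_ih(|y_i|)$. Since $h$ is non-decreasing, $\Delta\le\gamma_n(\eta)$.

For even $n$, split the classes into two halves. Put $w_{ij}=\eta/(n-1)$ within each half. Between the halves use the constant weight that makes all $d_i=1$. This weight is at least $1/(n-1)$, so the hypothesis holds.

List one half before the other. For $r<n/2$, the positions $r$ and $n-1-r$ then have $y=\pm(1-\eta+\eta t_r)$. Choose the diagonal so that both have the same score $\phi_r\in(0,1)$. Their $\beta$-terms cancel, so (3) gives $n\Delta=\sum_i(\sigma_i-F_i)$. Taking the supremum over the $\phi_r$ gives $\Gamma(w)=\gamma_n(\eta)$. ∎

**Proof 2.** Fix numbers $\phi_r=\phi_{n-1-r}\in(0,1)$ for $0\le r\le n-1$. Draw a uniformly random order and direct the errors accordingly. Give the class $i$ in position $r$ the score $\phi_r$, by setting $m_{ii}=d_i\phi_r/(2-2\phi_r)$.

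The resulting matrix has pattern $w$. Its $\mathcal F_1$ does not depend on the order. By the Lemma, its $\mathbb F_1$ is one fixed convex function of $(x_{(0)},\dots,x_{(n-1)})$. At the mean (6), the $\beta$-terms in (3) cancel. Jensen's inequality gives

$$\Gamma(w)\ge\mathbb E\Delta\ge\frac1n\sum_r\big(\sigma_{\phi_r}(t_r)-\phi_r\big).$$

Since $t_r=t_{n-1-r}$, the supremum of the right side is $\gamma_n(1)$. For constant $w$, part 1 with $\eta=1$ gives equality. ∎

**Proof 3.** Fix $0<t<1$. The expression defining $h(t)$ vanishes at $a=0$ and $a=1$, and its logarithmic derivative is

$$\frac2{a(1-a^2t^2)}-\frac1{1-a}.$$

This is zero exactly when $t^2=(3a-2)/a^3$. The right side increases from 0 to 1 on $[\frac23,1]$, so there is one critical point. It is the maximum, and there $h(t)=(3a-2)/2$. Also $h(0)=0$ and $h(1)=\frac12$. Thus $h$ is a continuous increasing bijection from $[0,1]$ to $[0,\frac12]$.

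The function $x\mapsto h(|1-2x|)$ is the supremum of the convex functions $\frac12(p_F(x)+p_F(1-x))-F$, so it is convex. By (5), $\gamma_n(1)$ is at least $\int_0^1h(t)\,dt$ and converges to it.

To evaluate the integral, put $z=at$ at the maximiser. Then $a=2/(3-z^2)$ and $t\,dh=\frac32\,z\,da/a=3z^2\,dz/(3-z^2)$. Integration by parts gives

$$\int_0^1h(t)\,dt=\frac12-\int_0^1\frac{3z^2}{3-z^2}\,dz=\frac72-\frac{3\sqrt3}2\ln(2+\sqrt3).\qquad∎$$

## G Proof Theorem 3

We use the following result of Bansal and Khot [3]. Under the Unique Games Conjecture, for every sufficiently small $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs of these two kinds:

- (a) There are two disjoint independent sets, each of size at least $(\frac12-\delta)N$.
- (b) Every independent set has size at most $\delta N$.

Add one vertex adjacent to all others, and let $n=N+1$. Put $m_{ii}=1$, put $m_{ij}=m_{ji}=n$ on edges, and set all other entries to zero. Every class has a neighbour, so $\mathcal F_1<1/n$.

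In an ordered twin, $P_i=1$ if $i$ precedes all its neighbours, and $P_i<1/n$ otherwise. The classes with $P_i=1$ form an independent set. The same holds for recall, with the order reversed.

In case (a), list one independent set first and the other last. This twin has $\Delta\ge\frac12-\delta-\frac2n$.

In case (b), every ordered twin has $\bar P,\bar R\le\delta+\frac2n$. By Theorem 1.1, every twin has $\Delta\le\delta+\frac2n$.

Take $\delta\le\varepsilon/2$, and decide the graphs with $n<4/\varepsilon$ directly. ∎
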